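# THE CRITICAL EXPONENT OF THE POWER TRANSFORMATION IN A DAMPED INTERIOR-POINT ALGORITHM FOR NONDEGENERATE LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feasible primal-dual algorithm given by the algebraically equivalent transformation $\psi(t)=t^p$, where $p=0$ stands for $\log t$. The barrier parameter is computed from the current iterate, and no neighborhood of the central path is imposed. In one step, each variable may shrink at most by a factor $1-\rho$ and grow at most by a factor $\Gamma$. For finite $\Gamma$ and $p\ne1/6$, we prove that the algorithm solves every nondegenerate problem from every strictly feasible point if and only if $p>1/6$. For $p>1/2$, neither nondegeneracy nor the growth bound is needed. For $0\le p<1/6$ and all values of the other parameters, including $\Gamma=\infty$, there is an open set of problems with five variables on which the iterates can converge to a non-optimal pair. If $\rho$ is small, this happens from an open set of starting points.

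**Keywords.** Algebraically equivalent transformation; Global convergence; Interior-point algorithm; Jamming; Linear optimization.

**2020 Mathematics Subject Classification.** 90C05, 90C51.

## 1. INTRODUCTION

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We deal with the linear optimization (LO) problem

$$\min\{c^Tx: Ax=b,\ x\ge0\}\tag{$\mathscr P$}$$

together with

$$\max\{b^Ty: A^Ty+z=c,\ z\ge0\}.\tag{$\mathscr D$}$$

In the algebraically equivalent transformation (AET) technique of Darvay [4], a function $\psi$ is applied to the centering equation before it is linearized. Darvay used $\sqrt t$. Kheirfam and Nasrollahi [6] considered its integer powers, Pan et al. [10] the logarithm, and Haddou et al. [5] a class of concave functions. Anane, Khaldi and Achache [1] recently analyzed $t^{3/2}$. The short-step analyses lead to the same bound $O(\sqrt n\log(n/\varepsilon))$, because the directions agree to first order near the central path.

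To speed up their computations, the authors of [1, Section 4.1] take a constant update parameter, drop the proximity condition, and move a fraction $\rho$ of the way to the boundary. The iterates may then visit regions where the directions are very different. This raises the following question: *once the steps are damped in this way, for which exponents $p$ does $\psi(t)=t^p$ give a convergent algorithm?* In [1], the barrier parameter follows a fixed schedule. We compute it from the current iterate, so that it cannot run ahead of the duality gap.

Kojima et al. [7] proved convergence of large primal-dual steps along the classical direction under additional step-length controls. The closest results for a fixed fraction of the step to the boundary concern affine scaling, which has no centering term. The primal method converges for $\rho\le2/3$ (Tsuchiya and Muramatsu [12]) and can fail for $\rho=0.999$ (Mascarenhas [8]). Primal-dual versions can fail for semidefinite optimization (Muramatsu and Vanderbei [9]) and can behave chaotically (Bruin et al. [2]). Cartis [3] found failures caused by a second-order corrector. We know of no earlier result that locates a threshold in the exponent of an AET.

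We show that the threshold is $p=1/6$.

- For $p>1/2$, the algorithm converges on every strictly feasible problem (Theorem 3.1). This case is elementary and covers the exponents $1$ and $3/2$.
- For $1/6<p\le1/2$, it converges on nondegenerate problems, provided that the growth of each variable in one step is bounded by some fixed factor (Theorem 3.2).
- For $0\le p<1/6$, it can converge to a non-optimal pair, with or without that bound (Theorem 4.1). The barrier parameter stays bounded away from zero, and the failure survives perturbation of the data.

The value $1/6$ has a simple explanation. If the step lengths are summable with remaining sum $\tau$, then both members of some pair $(x_i,z_i)$ tend to zero. They cannot do so at order $\tau$ or $\tau^2$, but at order $\tau^3$ the discretization error can sustain a zigzag. The centering term then has relative size $\tau^{-6p}$, against $\tau^{-1}$ for the zigzag. The idea of seeking a self-similar zigzag comes from [8], and we pass from a model orbit to a true one by the classical Lyapunov–Perron method.

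Section 2 states the algorithm. Section 3 proves convergence, Section 4 constructs the counterexamples, and Section 5 lists the cases that remain open.

Products, quotients, powers and inequalities of vectors are componentwise, and $e$ is the all-one vector. For an index set $T$, $x_T$ is a subvector and $A_T$ is a column submatrix. For a real number $a$, we put $[a]_\pm=\max(\pm a,0)$. The letters $C,c_0,c_1,\dots$ denote positive constants that do not depend on the iteration index.

## 2. A DAMPED NEWTON ALGORITHM FOR LO

We write $u=(x,z)$ and $w=xz$, and we assume that a strictly feasible pair exists. The feasible pairs with $x^Tz$ at most a given number then form a compact set.

The problem is called *nondegenerate* if two conditions hold. For every primal feasible $x$, the columns $A_i$ with $x_i>0$ span $\mathbb R^m$. For every dual feasible $z$, the columns $A_i$ with $z_i=0$ are linearly independent. Almost all data $(A,b,c)$ are nondegenerate.

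### 2.1. Search directions

Newton's method for the feasibility equations and $\psi(xz/\mu)=\psi(e)$ gives

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z=0,\qquad z\Delta x+x\Delta z=r:=w\nu,\tag{2.1}$$

where

$$\nu_i=\frac{(\mu/w_i)^p-1}{p}\quad(p>0),\qquad \nu_i=\log\frac{\mu}{w_i}\quad(p=0).$$

For $p=3/2$, this is system (2.11) of [1]. We shall use the standard consequences

$$\Delta x^T\Delta z=0,\qquad \Delta x_i\Delta z_i\le\frac{r_i^2}{4w_i},\qquad \Big\|\sqrt w\,\frac{\Delta x}{x}\Big\|^2+\Big\|\sqrt w\,\frac{\Delta z}{z}\Big\|^2=\Big\|\frac r{\sqrt w}\Big\|^2.\tag{2.2}$$

### 2.2. The barrier parameter

Fix $\theta\in(0,1)$, put $\sigma=1-\theta$, and let

$$\mu=\sigma\,\frac{x^Tz}{n}\quad(0\le p\le1),\qquad \mu=\sigma\Big(\frac{x^Tz}{e^Tw^{1-p}}\Big)^{1/p}\quad(p>1).\tag{2.3}$$

The first choice is the usual one. The second uses a mean familiar from self-regular methods [11]. For $p>0$, both give $\mu^pe^Tw^{1-p}\le\sigma^px^Tz$, by Jensen's inequality in the first case. Hence a step of length $\alpha$ satisfies

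$$(x^+)^Tz^+=x^Tz+\alpha e^Tr\le\Big(1-\alpha\,\frac{1-\sigma^p}{p}\Big)x^Tz.\tag{2.4}$$

### 2.3. The generic algorithm

> **Input:** $p\ge0$; $\theta,\rho\in(0,1)$; $\Gamma\in[1+\rho,\infty]$; $\varepsilon>0$; a strictly feasible pair $u$.
>
> **While** $x^Tz>\varepsilon$ **do**
>
> 1. Compute $\mu$ from (2.3) and $\Delta u=(\Delta x,\Delta z)$ from (2.1).
> 2. Find the largest $\alpha\in(0,1]$ with $(1-\rho)u\le u+\alpha\Delta u\le\Gamma u$.
> 3. Set $u:=u+\alpha\Delta u$.

**Algorithm 2.3.**

The value $\Gamma=\infty$ gives the usual ratio test. The value $\Gamma=1+\rho$ bounds the relative step by $\rho$ in the maximum norm.

We study the infinite sequence $u^k$ obtained by omitting the stopping test. The algorithm is said to *converge* if $(x^k)^Tz^k\to0$. In that case, it stops for every $\varepsilon$, and all accumulation points of the sequence are optimal.

## 3. CONVERGENCE ANALYSIS OF ALGORITHM 2.3

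Throughout this section, $p>0$. By (2.4), a run that does not converge satisfies

$$(x^k)^Tz^k\downarrow g_*>0,\qquad \sum_k\alpha_k<\infty.\tag{3.1}$$

We shall derive a contradiction from (3.1). The first lemma restricts the steps in which a group of products can decrease.

**Lemma 3.1.** *For an index set $T$, put $W=\sum_{i\in T}w_i$ and $R=\sum_{i\in T}r_i$. Suppose that $R\ge0$, $\Delta x_T^T\Delta z_T\ge-D$ and $W^+\le W$. Then $R^2\le 2DW/(1-\rho)$.*

*Proof.* Since $W^+=W+\alpha R+\alpha^2\Delta x_T^T\Delta z_T$, we have $R\le\alpha D$. The ratios $x_i^+/x_i$ and $z_i^+/z_i$ are at least $1-\rho$, and their sum is $2+\alpha\nu_i$. Thus $w_i^+\ge(1-\rho)(w_i+\alpha r_i/2)$, and so $W\ge(1-\rho)\alpha R/2$. Combining the two inequalities gives the result. $\square$

### 3.1. Exponents above 1/2

**Theorem 3.1.** *If $p>1/2$, then Algorithm 2.3 converges from every strictly feasible pair, for all $\theta$, $\rho$ and $\Gamma\le\infty$.*

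*Proof.* Assume (3.1), and order the products as $w_{(1)}\le\dots\le w_{(n)}$. The vectors $r^k$ are bounded, and $w_{(n)}\ge g_*/n$. If $w_{(1)}$ were bounded away from zero, then (2.2) would bound $\Delta u/u$, and $\alpha_k$ would not tend to zero. Hence there are $j<n$ and $\delta>0$ with $\liminf w^k_{(j)}=0$ and $w^k_{(j+1)}\ge\delta$ for all $k$.

Let $W_k$ be the sum of the $j$ smallest products. Along some subsequence, $W_{k+1}<W_k$ and $W_{k+1}\to0$. Let $T$ index the $j$ smallest products at time $k+1$. Since $w^k\le(1-\rho)^{-2}w^{k+1}$, eventually $T$ does so at time $k$ as well, and $W_k\to0$ along the subsequence. By (2.2),

$$\Delta x_T^T\Delta z_T\ge-\sum_{i\notin T}\frac{r_i^2}{4w_i}\ge-C.$$

If $p\le1$, then $\mu\ge\sigma g_*/n$, so $R\ge c_0W_k^{1-p}$. If $p>1$, then $\mu^pw_{(1)}^{1-p}\ge\sigma^pg_*/n$, so $R\ge c_0$. Both bounds contradict the inequality $R^2\le CW_k$ of Lemma 3.1. $\square$

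### 3.2. Exponents between 1/6 and 1/2

**Lemma 3.2.** *Let $0<p\le1/2$, let the problem be nondegenerate, and assume (3.1). Then $\Delta u^k$ is bounded and $u^k$ tends to a pair $u^*$. The indices split into nonempty sets*

$$I=\{i:x_i^*>0,\ z_i^*>0\},\qquad T=\{i:x_i^*=z_i^*=0\}.$$

*Proof.* We have $|r_i|\le C\sqrt{w_i}\le C(x_i+z_i)$. Suppose that $\|\Delta u^k\|\to\infty$ along a subsequence. Divide the last equation of (2.1) by $(x+z)\|\Delta u\|$ and pass to a further subsequence. We obtain a feasible pair $\bar u$, a vector $t=\lim x/(x+z)$, and a unit vector $(\xi,\zeta)\in\ker A\times\operatorname{range}A^T$ with

$$(1-t_i)\xi_i+t_i\zeta_i=0\quad\text{for all }i.$$

The products $\xi_i\zeta_i$ are nonpositive and sum to zero, so they all vanish. Therefore $\xi_i\ne0$ forces $t_i=1$ and $\bar z_i=0$, while $\zeta_i\neq0$ forces $\bar x_i=0$. Nondegeneracy gives $\xi=\zeta=0$, a contradiction. Thus $\Delta u^k$ is bounded, and $u^k$ converges.

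If $x_i^*>0$, then $\Delta z_i/z_i=\nu_i-\Delta x_i/x_i\ge-C$, and summability of the steps gives $z_i^*>0$. The converse is symmetric. Finally, $I\ne\emptyset$ because $g_*>0$, and $T\neq\emptyset$ because $\alpha_k\to0$. $\square$

We now eliminate the indices in $I$. Put $\xi=\Delta x_T$, $\zeta=\Delta z_T$ and $N_I=A_I\operatorname{diag}(x_I/z_I)A_I^T$. The first two equations of (2.1), together with the rows $i\in I$ of the third, give

$$\Delta u=F(u)+G(u)\xi,\qquad \zeta=f(u)+M(u)\xi,\tag{3.2}$$

where

$$f=A_T^TN_I^{-1}A_I(r_I/z_I),\qquad M=A_T^TN_I^{-1}A_T.$$

Since $A_I$ has rank $m$, the maps $F,G,f,M$ are smooth near $u^*$. Since $A_T$ has independent columns, $M$ is positive definite. We write $\dot f=Df[F]$ for the derivative of $f$ along $F$, and we set

$$\tau_k=\sum_{j\ge k}\alpha_j,\qquad f_k=f(u^k),\qquad S_k=\max_{i\in T}\max(x_i^k,z_i^k),$$

$$\bar f_k=\sup_{j\ge k}\|f_j\|,\qquad \bar S_k=\sup_{j\ge k}S_j.$$

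The hypotheses of Lemma 3.2 remain in force in Lemmas 3.3–3.6, and $k$ is always large. Note that

$$r_i/w_i^{1-p}\to\mu_*^p/p>0\quad(i\in T),\qquad\text{where }\mu_*=\sigma g_*/n.\tag{3.3}$$

**Lemma 3.3.** *For $k\le l\le\infty$, the following estimates hold:*

*(a) $\|\xi^k\|+\|\zeta^k\|\le C\bar f_k$ and $\bar S_k\le C\tau_k\bar f_k$;*

*(b) $\big\|\sum_{k\le j<l}\alpha_jf_j\big\|\le C\bar S_k$;*

*(c) $f_l=f_k+(\tau_k-\tau_l)\dot f(u^k)+O\big((\tau_k-\tau_l)^2+\bar S_k\big)$.*

*Proof.* (a) By (3.2),

$$\xi^T\zeta\ge c_0\|\xi\|^2-C\|f\|^2.\tag{3.4}$$

The sequence $W_j=\sum_{i\in T}w_i^j$ tends to zero, so it attains its maximum over $j\ge k$ at some index $j'$. Apply Lemma 3.1 at $j'$, using (3.3) and (3.4). This gives

$$W_k^{1-2p}\le W_{j'}^{1-2p}\le C\bar f_k^{\,2}.$$

By (2.2), $(\xi^k)^T\zeta^k\le CW_k^{1-2p}$. Now (3.4) and (3.2) give the first estimate. The second follows by summation, because $x_T^k$ and $z_T^k$ tend to zero.

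(b) We have

$$\alpha_jf_j=(z_T^{j+1}-z_T^j)-M(u^j)(x_T^{j+1}-x_T^j).$$

The sequence $M(u^j)$ has bounded variation, so summation by parts gives the claim.

(c) Put $t=\tau_k-\tau_l$. Then $\|u^l-u^k\|=O(t)$, and summation by parts yields

$$u^l-u^k=\sum_{k\le j<l}\big[\alpha_jF(u^j)+G(u^j)(x_T^{j+1}-x_T^j)\big]=tF(u^k)+O(t^2+\bar S_k).$$

Taylor's formula for $f$ finishes the proof. $\square$

The next inequality shows that the centering term cannot keep $\xi_i\zeta_i$ positive without increasing $w_i$.

**Lemma 3.4.** *Let $c_1=2\mu_*^p/(3p)$. For $i\in T$,*

$$\alpha\,\xi_i\zeta_i\le c_1\big((w_i^+)^{1-p}-w_i^{1-p}\big).$$

*Proof.* Put $s=\alpha\nu_i>0$ and $P=\alpha^2\xi_i\zeta_i/w_i$. Then $w_i^+/w_i=1+s+P$ and $4P\le s^2$. By (3.3), $r_i=\beta c_1w_i^{1-p}$ with $1\le\beta\le2$. The claim therefore reads

$$\beta P/s\le(1+s+P)^{1-p}-1.$$

If $P\ge0$, the left side is at most $\sqrt P$, and the right side is at least $(1+2\sqrt P+P)^{1/2}-1=\sqrt P$. If $-s\le P<0$, the two sides are separated by $0$. If $P<-s$, they are separated by $-1$. $\square$

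**Lemma 3.5.** *We have $f(u^*)=\dot f(u^*)=0$. Moreover, $\bar f_k=O(\tau_k^2)$ and $\bar S_k=O(\tau_k^3)$.*

*Proof.* Parts (a) and (c) of Lemma 3.3, with $l=\infty$, give

$$f_k=f(u^*)-\tau_k\dot f(u^*)+O(\tau_k^2+\tau_k\bar f_k).$$

Taking suprema and absorbing the last term, we get

$$\bar f_k\le C\big(\|f(u^*)\|+\tau_k\|\dot f(u^*)\|+\tau_k^2\big).$$

It thus suffices to prove the first assertion. Suppose that it fails. Put $\varphi_k=1$ if $f(u^*)\ne0$, and $\varphi_k=\tau_k$ otherwise. Then $f_k/\varphi_k$ tends to some $\chi\ne0$. The vectors $\hat\xi^k=\xi^k/\varphi_k$ and $\hat\zeta^k=\zeta^k/\varphi_k$ are bounded, and

$$\hat\zeta^k=M_*\hat\xi^k+\chi+o(1),\qquad M_*=M(u^*).\tag{3.5}$$

Let $B_k=\sum_{j\ge k}\alpha_j\varphi_j$, and let $\langle\cdot\rangle_k$ denote the average over $j\ge k$ with weights $\alpha_j\varphi_j/B_k$. Then

$$X^k:=x_T^k/B_k=-\langle\hat\xi\rangle_k,\qquad Z^k:=z_T^k/B_k=-\langle\hat\zeta\rangle_k.$$

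Put $E_j=\sum_{i\in T}(w_i^j)^{1-p}$. We have $E_j\le CS_j=O(\tau_j\varphi_j)$, and $\varphi_j$ is nonincreasing. Hence Lemma 3.4 gives

$$B_k\langle\hat\xi^T\hat\zeta\rangle_k\le c_1\sum_{j\ge k}\Big(\frac{E_{j+1}}{\varphi_{j+1}}-\frac{E_j}{\varphi_j}\Big)\le0.$$

On the other hand, (3.5) implies

$$\langle\hat\xi^T\hat\zeta\rangle_k=(X^k)^TZ^k+\big\langle(\hat\xi+X^k)^TM_*(\hat\xi+X^k)\big\rangle_k+o(1).$$

The first two terms on the right are nonnegative. Using (3.5) again, we conclude that

$$(X^k)^TZ^k\to0,\qquad \big\langle\|\hat\xi+X^k\|^2+\|\hat\zeta+Z^k\|^2\big\rangle_k\to0.\tag{3.6}$$

Every accumulation point of $(X^k,Z^k)$ therefore solves

$$X,Z\ge0,\qquad Z=M_*X-\chi,\qquad X^TZ=0.$$

The solution is unique because $M_*$ is positive definite, and it is nonzero because $\chi\neq0$. Thus some coordinate of $(X^k,Z^k)$ has a positive limit. The rest of the argument is symmetric in $x$ and $z$, so let this coordinate be $X_i^k$.

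Given a large $k$, let $l>k$ be the first index with $x_i^l\le x_i^k/2$. For $k\le j<l$, put $a_j=\alpha_j\xi_i^j/x_i^j$. Since $\prod(1+a_j)\le1/2$, we have $\sum[a_j]_-\ge1/2$. Since $x_i^j>X_i^kB_k/2$, (3.6) gives

$$\sum[a_j]_+\le C\big\langle[\hat\xi_i]_+\big\rangle_k=o(1).$$

As $\nu_i>0$, it follows that

$$\frac{z_i^l}{z_i^k}\ge\prod(1-a_j)\ge\Big(1+\sum[a_j]_-\Big)\Big(1-\sum[a_j]_+\Big)>1.$$

Repeating the argument from $l$ produces an increasing subsequence of $z_i^k$. This contradicts $z_i^*=0$. $\square$

The conditions $p>1/6$ and $\Gamma<\infty$ enter only in the next lemma.

**Lemma 3.6.** *If $\Gamma<\infty$, then $p\le1/6$.*

*Proof.* Suppose that $p>1/6$. There are arbitrarily large $k$ with $S_k=\bar S_k$. For such a $k$, write $S_k=H^3$, so that $H\to0$. The step rule gives $\alpha\nu_i\le2(\Gamma-1)$. By (3.3),

$$\alpha_j\le CH^{6p}=o(H)\quad\text{for all }j\ge k.\tag{3.7}$$

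We first show that $\bar f_k=O(H^2)$. Fix $j\ge k$. If $\tau_j\le3H$, then $f_j=O(H^2)$ by Lemma 3.5. Otherwise, (3.7) provides indices $l_1,l_2$ with $\tau_j-\tau_{l_s}=sH+o(H)$ for $s=1,2$. Insert Lemma 3.3(c) into the sum in Lemma 3.3(b), taken from $j$ to $l_s$. After division by $H$, this gives

$$(s+o(1))\,f_j+\big(s^2/2+o(1)\big)\,H\dot f(u^j)=O(H^2),\qquad s=1,2.$$

The limiting coefficient matrix is invertible, so again $f_j=O(H^2)$.

By Lemma 3.3(a), $\xi^j$ and $\zeta^j$ are $O(H^2)$ for all $j\ge k$. By symmetry, assume that $x_i^k=H^3$ for some $i\in T$. Lemma 3.5 gives $H=O(\tau_k)$. Hence there is a constant $c_2$ such that $2c_2H\le\tau_k$ and

$$x_i^j\ge H^3/2,\qquad |\xi_i^j/x_i^j|\le C/H$$

whenever $j\ge k$ and $\tau_k-\tau_j\le c_2H$. For these $j$, (3.3) gives

$$\nu_i\ge2c_3(H^3z_i^j)^{-p}\ge2c_3H^{-6p},$$

which dominates $C/H$. Therefore

$$1+c_3\alpha_j(H^3z_i^j)^{-p}\le z_i^{j+1}/z_i^j\le\Gamma.$$

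On $[1,\Gamma]$, we have $t^p-1\ge c_4(t-1)$. Thus each such step increases $(H^3z_i)^p$ by at least $c_3c_4\alpha_j$. These steps have total length at least $c_2H$, while $z_i$ never exceeds $H^3$. Hence $H^{6p}\ge c_2c_3c_4H$, which is false for small $H$. $\square$

Lemmas 3.2 and 3.6 rule out (3.1) and give the following result.

**Theorem 3.2.** *Let $1/6<p\le1/2$ and $\Gamma<\infty$. On a nondegenerate problem, Algorithm 2.3 converges from every strictly feasible pair, for all $\theta$ and $\rho$.*

## 4. COUNTEREXAMPLES FOR $p<1/6$

In this section, $0\le p<1/6$, and $\theta,\rho,\Gamma$ are arbitrary. Lemma 3.5 tells us to look near a point where $f=\dot f=0$. We take $n=5$ and $T=\{5\}$, so that $f$ and $M$ are scalars. Put

$$\ddot f=D\dot f[F],\qquad Q=D^2f[F,F].$$

**Lemma 4.1.** *Let $\kappa>0$, and let $\hat z\in\mathbb R^4$ have distinct entries and be close enough to $e$. There is a nonzero $d\in\mathbb R^4$ such that, for*

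$$A=[\,I_4\ \ d\,],\qquad b=e,\qquad c=(\hat z,0),$$

*the feasible pair $x^*=(e,0)$, $z^*=(\hat z,0)$ satisfies*

$$f=\dot f=0,\qquad \ddot f=2\kappa,\qquad Q=2(1+\kappa).$$

*Proof.* The field $F$ leaves $x$ fixed. At $x=x^*$, it moves $z_I$ with velocity $\Phi(z_I)=z_I\nu_I$, where $\mu=\sigma e^Tz_I/5$. Moreover, $f=d^T\Phi$. Define, at $\hat z$,

$$E_1=\Phi,\qquad E_2=\Phi'E_1,\qquad E_3=\Phi'E_2,\qquad E_4=\Phi''[E_1,E_1].$$

Then $f=d^TE_1$, $\dot f=d^TE_2$, $\ddot f=d^T(E_3+E_4)$ and $Q=d^TE_4$. It is enough to show that $E_1,\dots,E_4$ are linearly independent.

Put $q=1-p$. Let a bar denote the mean with weights proportional to $\hat z$, and let $V$ be the variance of $\nu=\nu_I$ for these weights. Differentiation gives

$$\Phi'(\hat z\eta)=\hat z\big[(q\nu-1)\eta+(1+p\nu)\bar\eta\big],\qquad \Phi''[\hat z\eta,\hat z\eta]=-q\hat z(1+p\nu)(\eta-\bar\eta)^2.$$

Thus $E_j=\hat z\,P_j(\nu)$, with the polynomials

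$$\begin{aligned}
P_1&=\nu,& P_2&=(q\nu-1)\nu+\bar\nu(1+p\nu),\\
P_3&=(q\nu-1)P_2+(qV+\bar\nu^2)(1+p\nu),& P_4&=-q(1+p\nu)(\nu-\bar\nu)^2.
\end{aligned}$$

The first three have degrees $1,2,3$. They are annihilated by the linear functional $\Lambda$ defined by

$$\Lambda(1)=1,\quad\Lambda(\nu)=0,\quad\Lambda(\nu^2)=-\bar\nu/q,\quad\Lambda(\nu^3)=-(q\bar\nu^2+\bar\nu+qV)/q^2.$$

For the fourth,

$$\Lambda(P_4)=-(q\bar\nu^2-\bar\nu-pqV)/q.$$

At $\hat z=e$, we have $\bar\nu<0$ and $V=0$, so $\Lambda(P_4)\ne0$ nearby. The four polynomials are therefore independent. They have degree at most three and the four numbers $\nu_i$ are distinct, so the vectors $E_j$ are independent too. $\square$

Put $\tau=-\dot f/\ddot f$. At $u^*$, the functions $x_5$ and $z_5$ have zero derivative along both $F$ and $DF[F]$. In addition,

$$Df[F]=0,\qquad D\tau[F]=-1,\qquad Df\big[DF[F]\big]=\ddot f-Q\neq0.$$

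Hence $\tau,f,x_5,z_5$ have independent differentials on the five-dimensional affine space defined by the feasibility equations. Complete them to a local chart by a function $v$ that vanishes at $u^*$.

This chart persists, and varies smoothly, for all data $(A,b,c)$ near those of Lemma 4.1. The curve

$$\mathscr C=\{\tau=f=x_5=z_5=0\}$$

is parametrized by $v$ and consists of feasible pairs with positive duality gap.

For a scale $h>0$, we use the scaled coordinates

$$\omega=(\tau/h,\ f/h^2,\ x_5/h^3,\ z_5/h^3,\ v).$$

Fix $\gamma\in(0,1-6p)$.

**Lemma 4.2.** *Let $\omega$ range over a compact set on which $f\ne0$, $x_5>0$, $z_5>0$ and $|v|$ is small. As $h\to0$, one step of Algorithm 2.3 satisfies*

$$\begin{aligned}
\alpha&=\rho\,\frac{z_5+Mx_5}{|f|}\,\big(1+O(h^\gamma)\big),& v^+&=v+O(h),\\
\tau^+&=\tau-\alpha+O(h^2),& f^+&=f-\ddot f\tau\alpha+\tfrac12Q\alpha^2+O(h^3),\\
x_5^+&=x_5\big(1-\rho\operatorname{sgn}f+O(h^\gamma)\big),& z_5^+&=z_5\big(1+\rho\operatorname{sgn}f+O(h^\gamma)\big).
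\end{aligned}$$

*Here $M,\ddot f,Q$ are evaluated at the point of $\mathscr C$ with coordinate $v$. The estimates are locally uniform in the data.*

*Proof.* From (2.1) and (3.2),

$$\frac{\Delta x_5}{x_5}=\frac{-f+\nu_5z_5}{z_5+Mx_5},\qquad \frac{\Delta z_5}{z_5}=\frac{f+\nu_5Mx_5}{z_5+Mx_5}.$$

The term $|f|/(z_5+Mx_5)$ has exact order $h^{-1}$. Since $w_5$ has exact order $h^6$, we have $\nu_5=O(h^{\gamma-1})$. The other components of $\Delta u/u$ are bounded. As $\Gamma\ge1+\rho$, the formulas for $\alpha$, $x_5^+$ and $z_5^+$ follow.

Next, $\alpha=O(h)$ and $\Delta u=F+O(h^2)$, so Taylor's formula gives the remaining relations. Evaluating the coefficients on $\mathscr C$ changes them by $O(h)$, which is absorbed in the error terms. $\square$

We call the recursion without error terms the *model*. Write

$$\ell=\frac{Q-\ddot f}{2},\qquad \kappa=\frac{\ddot f}{2\ell},\qquad f=\ell(\kappa\tau^2-P),$$

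where the last equation defines a new variable $P$. At the point of Lemma 4.1, $\ell=1$ and $\kappa$ has the prescribed value. The model becomes

$$\tau^+=\tau-\alpha,\qquad P^+=P-\alpha^2,\qquad \alpha=\frac{\rho(z_5+Mx_5)}{\ell\,|\kappa\tau^2-P|}.\tag{4.1}$$

Put $\lambda=(1-\rho^2)^{1/3}$. Let $\Psi$ be the map on $\omega$ given by two model steps followed by the change of scale $h\mapsto\lambda h$. If $f$ has opposite signs in the two steps, then $x_5$ and $z_5$ are both multiplied by $\lambda^3$. Near such a point, $\Psi$ is smooth and preserves the last three coordinates of $\omega$.

**Lemma 4.3.** *For every $\rho\in(0,1)$, there is an open interval of positive values of $\kappa$ for which $\Psi$ has a fixed point of this kind, with $x_5,z_5>0$. If $\rho$ is below an absolute constant $\rho_0>0$, the interval can be chosen so that the first $2\times2$ diagonal block of $D\Psi$ at the fixed point has spectral radius less than one.*

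*Proof.* Choose $\tau_1\in(\lambda,1)$ with $\tau_1^2\ne\lambda$, and put

$$\alpha_0=1-\tau_1,\qquad\alpha_1=\tau_1-\lambda,\qquad \pi_0=\frac{\alpha_0^2+\alpha_1^2}{1-\lambda^2},\qquad \pi_1=\frac{\alpha_1^2+\lambda^2\pi_0}{\tau_1^2}.$$

Steps of lengths $\alpha_0$ and $\alpha_1$ move $(\tau,P)$ along

$$(1,\pi_0)\ \mapsto\ (\tau_1,\tau_1^2\pi_1)\ \mapsto\ (\lambda,\lambda^2\pi_0).$$

If $\pi_0=\pi_1$, their common value would equal both $(1-\tau_1)/(1+\tau_1)$ and $(\tau_1-\lambda)/(\tau_1+\lambda)$. This would force $\tau_1^2=\lambda$. So $\pi_0\neq\pi_1$, and for $\kappa$ between them the values

$$f_0=\ell(\kappa-\pi_0),\qquad f_1=\ell\tau_1^2(\kappa-\pi_1)$$

have opposite signs.

The model takes these two steps exactly when, with $s=\operatorname{sgn}f_0$,

$$\rho(z_5+Mx_5)=\alpha_0|f_0|,\qquad \rho\big((1+s\rho)z_5+(1-s\rho)Mx_5\big)=\alpha_1|f_1|.$$

This system has a positive solution if and only if

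$$R:=\frac{\alpha_1|f_1|}{\alpha_0|f_0|}\in(1-\rho,1+\rho).$$

As $\kappa$ moves from $\pi_1$ to $\pi_0$, the ratio $R$ increases from $0$ to $\infty$. This proves the first assertion.

Now let $\rho\to0$. For $\eta\in[3/2,2]$, let $t$ be the small positive root of $(1-t)(1-\eta t)=\lambda$. Take $\tau_1=1-\eta t$, so that $\alpha_0=\eta t$ and $\alpha_1=\tau_1t$. Choose $\kappa$ so that $R=1$, and put

$$\beta=\frac{\eta^2+1}{2(\eta+1)}\in\Big[\frac{13}{20},\frac56\Big].$$

Up to factors $1+O(t)$, uniformly in $\eta$, we have

$$\kappa=\beta t,\qquad \pi_0-\kappa=\frac{(2\beta-1)t^2}{\eta+1},\qquad \kappa-\pi_1=\frac{\eta(2\beta-1)t^2}{\eta+1}.$$

With $\tau_0=1$, the Jacobian of step $j$ of (4.1) with respect to $(\tau,P)$ is

$$J_j=I_2+\frac{\ell\alpha_j}{f_j}\begin{pmatrix}1\\2\alpha_j\end{pmatrix}\begin{pmatrix}2\kappa\tau_j&-1\end{pmatrix}.$$

Consequently,

$$\det J_1\to1-\frac{2(1-\beta)(\eta+1)}{\eta(2\beta-1)}.$$

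This limit equals $-26/9$ at $\eta=3/2$ and $1/4$ at $\eta=2$. For each small $\rho$, we may therefore choose $\eta$ with $\det J_1=0$. Then $J_1$ is the projection along $(1,2\alpha_1)^T$ onto the line spanned by $(1,2\kappa\tau_1)^T$.

The block in question is similar to $\operatorname{diag}(\lambda^{-1},\lambda^{-2})J_1J_0$. One eigenvalue is zero, and the range is spanned by $(1,2\kappa')^T$, where $\kappa'=\kappa\tau_1/\lambda>\kappa$. Applying the matrix to this vector gives the other eigenvalue:

$$\frac{\alpha_1-\kappa'-g(\alpha_0-\alpha_1)}{\lambda(\alpha_1-\kappa\tau_1)},\qquad g=\frac{2\alpha_0(\kappa'-\kappa)}{\pi_0-\kappa}.$$

Here $g>0$ and $g=O(t)$. Numerator and denominator both equal $(1-\beta)t+O(t^2)$, so both are positive. The denominator exceeds the numerator by at least

$$(1-\lambda)\big((1+\lambda)\kappa'-\alpha_1\big)=(1-\lambda)\big((2\beta-1)t+O(t^2)\big)>0.$$

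The eigenvalue therefore lies in $(0,1)$. By continuity, the spectral radius stays below one for nearby $\kappa$. $\square$

The following form of the Lyapunov–Perron argument does not require stability.

**Lemma 4.4.** *Let $\Psi$ be $C^1$ near a fixed point $\omega^*$, and let $0<\vartheta<1$. There are $\vartheta_1<1$ and $C$ with the following property. If $\delta$ is small and the maps $R_j$ are continuous on a fixed neighborhood of $\omega^*$ with $\|R_j\|\le\delta\vartheta^j$, then the recursion*

$$\omega_{j+1}=\Psi(\omega_j)+R_j(\omega_j)$$

*has a solution with $\|\omega_j-\omega^*\|\le C\delta\vartheta_1^j$ for all $j\ge0$.*

*Proof.* Assume $\omega^*=0$ and put $B=D\Psi(0)$. Choose $\vartheta_1\in(\vartheta,1)$ different from the moduli of the eigenvalues of $B$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the moduli below and above $\vartheta_1$. The operator

$$(\mathscr Gs)_j=\sum_{l<j}B^{j-1-l}\Pi_-s_l-\sum_{l\ge j}B^{j-1-l}\Pi_+s_l$$

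solves $\omega_{j+1}=B\omega_j+s_j$. It has a finite norm $C_0$ with respect to $\sup_j\vartheta_1^{-j}\|s_j\|$.

For small $\delta$, the map

$$(\omega_j)\mapsto\mathscr G\big(\Psi(\omega_j)-B\omega_j+R_j(\omega_j)\big)$$

sends the closed ball of radius $2C_0\delta$ into itself. In the product topology, this ball is compact and convex, and the map is continuous by dominated convergence. The Schauder–Tychonoff theorem provides a fixed point. $\square$

**Theorem 4.1.** *Let $0\le p<1/6$, $\theta,\rho\in(0,1)$ and $\Gamma\in[1+\rho,\infty]$. There is a nonempty open set of data $(A,b,c)$ with $m=4$ and $n=5$ such that, for each of these problems, the iterates of Algorithm 2.3 from some strictly feasible pair tend to a pair with positive duality gap. If $\rho<\rho_0$, this happens from a nonempty relatively open set of strictly feasible pairs.*

*Proof.* Take $\kappa$ in the interval of Lemma 4.3 and the corresponding data of Lemma 4.1. For all nearby data, the value of $\kappa$ at $v=0$ stays in that interval, so $\Psi$ has a fixed point $\omega^*$.

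Let $\omega_j$ represent $u^{2j}$ at scale $h_j=\lambda^jh_0$. By Lemma 4.2, near $\omega^*$ we have

$$\omega_{j+1}=\Psi(\omega_j)+R_j(\omega_j),\qquad \|R_j\|\le Ch_0^\gamma\lambda^{\gamma j},$$

with $R_j$ continuous. For small $h_0$, Lemma 4.4 gives a run with $\omega_j\to\omega^*$. Its iterates are strictly feasible and tend to a point of $\mathscr C$.

Now let $\rho<\rho_0$. In a suitable norm, $\Psi$ maps a small closed ball in the first two coordinates into a smaller concentric ball. This holds uniformly while the last three coordinates stay near their values at $\omega^*$. Those three coordinates change only through the terms $R_j$, whose norms sum to $O(h_0^\gamma)$.

Hence, for small $h_0$, every $\omega_0$ in a neighborhood of $\omega^*$ generates a sequence that remains in this region and whose coordinate $v$ converges. Since $h_j\to0$, the iterates tend to a point of $\mathscr C$. $\square$

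An open set of data contains nondegenerate problems. Theorems 3.1, 3.2 and 4.1 therefore give the threshold.

**Corollary 4.1.** *Let $p\ge0$, $p\ne1/6$, $\theta,\rho\in(0,1)$ and $1+\rho\le\Gamma<\infty$. Algorithm 2.3 converges on every nondegenerate problem from every strictly feasible pair if and only if $p>1/6$.*

### 4.1. Separate primal and dual step lengths

The damped steps of [1] use one length for $x$ and another for $z$. With $\mu$ given by (2.3), separate ratio tests do not remove the failure for $p<1/6$.

To see this, take a problem from Theorem 4.1 with $\Gamma=\infty$. Form its direct sum with its dual, written in standard form, and start from the primal point $(x^0,z^0)$ and the dual slack $(z^0,x^0)$. The value of $\mu$ is unchanged. The primal and dual directions are $(\Delta x,\Delta z)$ and $(\Delta z,\Delta x)$, so both ratio tests return the common step of the original run. By induction, the iterates of this problem with ten variables tend to a non-optimal pair.

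## 5. CONCLUSION AND FUTURE WORK

Once the neighborhood of the central path is dropped, the exponent of the transformation decides whether the damped algorithm is globally convergent. For nondegenerate problems and a finite growth bound, the critical value is $1/6$, whatever the update parameter and the step fraction. With the barrier parameter (2.3), the exponents $1/2$, $1$ and $3/2$ lie on the convergent side, and the logarithm does not.

Three cases are not settled here:

1. the endpoint $p=1/6$;
2. the range $1/6<p\le1/2$ for degenerate problems or for $\Gamma=\infty$;
3. failure from an open set of starting points when $\rho\ge\rho_0$.

Our convergence proofs give no iteration bound. It would be useful to know how the worst-case number of iterations behaves as $p$ decreases to $1/6$.

## REFERENCES

[1] N. Anane, M. Khaldi, M. Achache, An interior-point algorithm for linear optimization based on a new algebraically equivalent transformation, Appl. Set-Valued Anal. Optim. 7 (2025), 111-124.

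[2] H. Bruin, R. Fokkink, G. Gu, C. Roos, On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization, arXiv:1409.6108, 2014.

[3] C. Cartis, Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming, Appl. Numer. Math. 59 (2009), 1110-1119.

[4] Z. Darvay, New interior-point algorithms in linear programming, Adv. Model. Optim. 5 (2003), 51-92.

[5] M. Haddou, T. Migot, J. Omer, A generalized direction in interior-point method for monotone linear complementarity problems, Optim. Lett. 13 (2019), 35-53.

[6] B. Kheirfam, A. Nasrollahi, A full-Newton step interior-point method based on a class of specific algebra transformation, Fund. Inform. (2018), doi:10.3233/FI-2018-1747.

[7] M. Kojima, N. Megiddo, S. Mizuno, Theoretical convergence of large-step primal-dual interior point algorithms for linear programming, Math. Program. 59 (1993), 1-21.

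[8] W.F. Mascarenhas, The affine scaling algorithm fails for stepsize 0.999, SIAM J. Optim. 7 (1997), 34-46.

[9] M. Muramatsu, R.J. Vanderbei, Primal-dual affine-scaling algorithms fail for semidefinite programming, Math. Oper. Res. 24 (1999), 149-175.

[10] S. Pan, X. Li, S. He, An infeasible primal-dual interior point algorithm for linear programs based on logarithmic equivalent transformation, J. Math. Anal. Appl. 314 (2006), 644-660.

[11] M. Salahi, T. Terlaky, An adaptive self-regular proximity based large-update IPM for LO, Optim. Methods Softw. 20 (2005), 169-185.

[12] T. Tsuchiya, M. Muramatsu, Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems, SIAM J. Optim. 5 (1995), 525-551.
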